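# A Classification of Test-time Scaling Paradigms by Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang et al. (2025) showed that self-consistency needs $\Theta(1/\Delta^2)$ samples and best-of-$n$ needs $\Theta(1/\Delta)$, where $\Delta$ is the probability gap of the correct answer. Many test-time methods lie between these two cases: they read reasoning traces, use logits, or consult an imperfect verifier. We prove that, in the worst case over the base sampling distribution, no such information yields an intermediate exponent. Every model class with every form of feedback has a *voting dimension* $d$, and for $d\ge1$ the optimal sample complexity of repeated sampling is $\widetilde\Theta(\min\{1/\Delta^2,\sqrt d/\Delta\})$. Either self-consistency is optimal among all procedures, including adaptive ones, or the best-of-$n$ rate is attainable up to logarithms. We then classify self-correction. For finite answer sets there are exactly four types of paradigm, and adaptivity saves either at most a polylogarithmic factor or an exponential amount.

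## 1 Introduction

Language models solve more problems when they are given several attempts. Self-consistency returns the most frequent answer [1], best-of-$n$ returns the answer preferred by a verifier [2], and self-correction chooses each attempt using feedback on the earlier ones [3]. Huang et al. [4] compared these strategies through the gap $\Delta$ between the probability of the correct answer and that of its closest competitor. They obtained the rate $\Theta(1/\Delta^2)$ for self-consistency and $\Theta(1/\Delta)$ for best-of-$n$ with an exact verifier. They also showed that a single Transformer can self-correct by choosing adaptively from a pool of experts.

Their analysis leaves two questions.

1. The two rates describe extreme cases: answers alone, and answers with a perfect judge. Partial information might be expected to give a continuum of rates between them.

   > *Which rates are possible, and what determines the rate of a given paradigm?*

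2. Their self-correction theorem takes the regret of a controller as given. It does not determine how many attempts the best controller needs.

   > *What is the sample complexity of self-correction, and when does it beat repeated sampling?*

**Our Contributions.** We study both questions for arbitrary model classes and arbitrary feedback. As in distribution-free learning, a procedure must work for every base sampling distribution.

**Proposition 1.1** (Informal statement of Theorem 3.2). *Every paradigm has a dimension $d\in\{0,1,\dots,\infty\}$. For $d\ge1$, repeated sampling has sample complexity $\widetilde\Theta(\min\{1/\Delta^2,\sqrt d/\Delta\})$. When $\Delta\ge d^{-1/2}$, even adaptive procedures need $\Omega(1/\Delta^2)$ attempts.*

*Proof Sketch.* The dimension counts how many votes can be unpredictable from one another while the feedback leaves two answers possible. If it is finite, every sample either rules out one of the two answers or can be compressed into an accurate predictor of the votes. We then estimate only the predictor's error, which has small variance. Conversely, we give random weights to $m$ unpredictable votes and balance the remaining probability. Finding the winner now amounts to estimating an inner product to within a small multiple of $\sqrt m$, which requires reading $\Omega(m)$ votes. ∎

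**Proposition 1.2** (Informal statement of Corollary 4.3). *For a finite answer set, the complexities of repeated sampling and self-correction are both $\Theta(1/\Delta^2)$, or both $\widetilde\Theta(1/\Delta)$, or $\widetilde\Theta(1/\Delta)$ and $O(\log(1/\Delta))$ respectively, or both $O(1)$.*

*Proof Sketch.* Suppose arbitrarily many attempts could each overturn a close vote without affecting the others. Then they must be checked individually. Otherwise, a bounded number of attempts halves the expected probability of the region that can still overturn the vote. ∎

## 2 Preliminaries

**Paradigms.** An *action* specifies one attempt completely, for example by naming an expert and a random seed. Its *outcome* is everything the attempt reveals. This includes the answer, and may include the trace, logits, rewards, or critiques. Fix sets $\mathcal X$ of actions, $\mathcal Y$ of outcomes, and $\mathcal O$ of answers, with $|\mathcal O|\ge2$, and a map $\mathrm{ans}:\mathcal Y\to\mathcal O$. All three sets may be infinite.

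**Definition 2.1** (Paradigm). A *task* is a pair $(h,o)$, where $h:\mathcal X\to\mathcal Y$ gives the outcome of each action and $o\in\mathcal O$ is the correct answer. A *paradigm* is any set of tasks.

The paradigm encodes what is known about the generator and the verifier. When there is no verifier, each possible $h$ is paired with every answer.

**Test-time scaling.** A *pool* is a finitely supported distribution $\mu$ on $\mathcal X$. A task and a pool induce the answer distribution
$$p(a)=\mu\{x:\mathrm{ans}(h(x))=a\}.$$
The task is *admissible* for $(\mu,\Delta)$ if $p(o)\ge p(a)+\Delta$ for all $a\ne o$. This is the gap condition of [4]. Throughout, $0<\Delta\le1/10$.

**Definition 2.2** (Sample Complexity). A procedure knows the paradigm, $\mu$, and $\Delta$, and may be randomized. It makes at most $n$ attempts, sees each pair $(x,h(x))$, and must output $o$ with probability at least $2/3$ on every admissible task.

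1. In *repeated sampling*, the actions are i.i.d. from $\mu$.
2. In *self-correction*, the actions are chosen adaptively from the support of $\mu$.

Let $n_{\rm rep}(\Delta)$ and $n_{\rm cor}(\Delta)$ be the least $n$ for which every pool has a procedure of the respective kind.

Clearly $n_{\rm cor}\le n_{\rm rep}$. The second model abstracts the protocol of [4, Section 4], in which feedback determines which expert is called next.

**Records.** A *record* is a finite set of action–outcome pairs. An answer $a$ is *possible* for a record if some task $(h,a)$ agrees with it. For two distinct answers $a,b$:

- A record is *ambiguous* if both $a$ and $b$ are possible. Subsets of ambiguous records are ambiguous.
- An *anchor* is a record $Z=\{(z_a,y_a),(z_b,y_b)\}$ with $\mathrm{ans}(y_a)=a$ and $\mathrm{ans}(y_b)=b$.
- The *vote* of an outcome is $g(y)=\mathbf 1[\mathrm{ans}(y)=a]-\mathbf 1[\mathrm{ans}(y)=b]$.

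Entropy $H$ is measured in bits, and $Y_{-i}$ is the vector $Y$ without coordinate $i$. The notation $\widetilde O,\widetilde\Theta$ hides a factor of at most $\log^{3/2}(1/\Delta)$.

## 3 The Gap between Self-Consistency and Best-of-n

Voting is expensive when many votes are unpredictable and the feedback does not settle which answer is correct. The following definition measures this.

**Definition 3.1** (Voting Dimension). An *$m$-cube* consists of answers $a\ne b$, an anchor $Z$, actions $x_1,\dots,x_m$ (repetitions allowed), values $u>v$ in $\{-1,0,1\}$, and a finitely supported random vector $Y\in\mathcal Y^m$ such that:

1. the record $Z\cup\{(x_i,Y_i):i\le m\}$ is always ambiguous;
2. every vote $g(Y_i)$ lies in $\{u,v\}$;
3. $\sum_{i=1}^m H(g(Y_i)\mid Y_{-i})\ge0.99m$.

The *voting dimension* $d$ is the supremum of the $m\ge1$ for which an $m$-cube exists, and is $0$ if there is none.

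Deleting the coordinate with the smallest term in condition 3 leaves a cube. Hence cubes exist in every size $1\le m\le d$.

**Theorem 3.2** (Sample Complexity of an Arbitrary Paradigm). *There are absolute constants $c,C>0$ such that every paradigm satisfies:*

1. $n_{\rm rep}(\Delta)\le C\min\{\Delta^{-2},\ \sqrt{d+1}\,\Delta^{-1}\log^{3/2}(1/\Delta)\}$;
2. $n_{\rm rep}(\Delta)\ge c\min\{\Delta^{-2},\ \sqrt d\,\Delta^{-1}\}$;
3. $n_{\rm cor}(\Delta)\ge c\min\{\Delta^{-2},\ d\}$.

The two rates of [4] are therefore two sides of one formula, with the crossover at $\Delta\approx d^{-1/2}$. Parts 1 and 3 give the following consequence.

**Corollary 3.3** (No Intermediate Exponent). *If $d=\infty$, both complexities are $\Theta(1/\Delta^2)$. Otherwise both are $\widetilde O(1/\Delta)$. Moreover, if $n_{\rm cor}(\Delta_0)<c/\Delta_0^2$ for a single $\Delta_0\le1/10$, then $d<\Delta_0^{-2}$, and for every $\Delta$,*
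$$n_{\rm rep}(\Delta)=\widetilde O\!\left(\frac1{\Delta_0\Delta}\right).$$

Thus a large enough constant-factor improvement on self-consistency, at one gap and by any adaptive method, implies a nearly quadratic improvement as $\Delta\to0$ using independent samples alone.

## 4 Sample Complexity under Self-Correction

### 4.1 Finding the most likely answer

Whether adaptivity can go below $1/\Delta$ depends on a variant of the star number of Hanneke and Yang [5].

**Definition 4.1** (Star Number). A *$k$-star* consists of answers $a\ne b$, an anchor $Z$, actions $x_1,\dots,x_k$, and tasks $(h_0,a),(h_1,b),\dots,(h_k,b)$ agreeing with $Z$, such that for each $i\ge1$,
$$g(h_i(x_i))<g(h_0(x_i)),\qquad h_i(x_j)=h_0(x_j)\quad(j\ne i).$$
The *star number* $s$ is the supremum of such $k$, and is $0$ if there is none.

These conditions force the $x_i$ to be distinct from one another and from the anchor actions. Two outcomes with different votes in a 1-cube give a 1-star, so $d\ge1$ implies $s\ge1$.

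**Theorem 4.2** (Sample Complexity of Self-Correction). *Let $\rho=\max\{\Delta,1/|\mathcal O|\}$.*

1. *We have $n_{\rm cor}(\Delta)\ge\frac13\min\{s,\lfloor1/(10\Delta)\rfloor\}$. If $s\ge1$, then $n_{\rm rep}(\Delta)\ge1/(6\Delta)$.*
2. *We have $n_{\rm cor}(\Delta)\le C(s+1)\rho^{-1}\log(1/\Delta)$ for an absolute $C$. If $s=0$, then $n_{\rm rep}(\Delta)\le\lceil3/\rho\rceil$.*

For finite $\mathcal O$, part 2 and Theorem 3.2(3) show that $s<\infty$ forces $d<\infty$. The two theorems then give the classification.

**Corollary 4.3** (Four Types). *Every paradigm with a finite answer set has exactly one of the following types. The constants may depend on the paradigm.*

| Type | Condition | Repeated sampling | Self-correction |
|---|---|---|---|
| I | $d=\infty$ | $\Theta(1/\Delta^2)$ | $\Theta(1/\Delta^2)$ |
| II | $d<\infty$, $s=\infty$ | $\widetilde\Theta(1/\Delta)$ | $\widetilde\Theta(1/\Delta)$ |
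| III | $1\le s<\infty$ | $\widetilde\Theta(1/\Delta)$ | $O(\log(1/\Delta))$ |
| IV | $s=0$ | $O(1)$ | $O(1)$ |

### 4.2 Finding a verified response

For open-ended problems, the difficulty is to generate a correct response at all. Suppose each outcome in $\mathcal Y$ is marked *accepted* or *rejected*, and may carry other feedback too. Let $n_{\rm hit}(\Delta)$ be the number of adaptive attempts needed to obtain an accepted outcome with probability $2/3$, for every pool and every task whose accepted actions have mass at least $\Delta$.

Let $s_+$ be the supremum of the $k$ for which there are actions $x_1,\dots,x_k$, rejected outcomes $y_1,\dots,y_k$, and tasks with maps $h_1,\dots,h_k$, such that $h_i(x_i)$ is accepted and $h_i(x_j)=y_j$ for $j\ne i$.

**Theorem 4.4** (Self-Correction versus Best-of-$n$). *For every such paradigm,*
$$\tfrac23\min\{s_+,\lfloor1/\Delta\rfloor\}\le n_{\rm hit}(\Delta)\le\min\big\{\lceil2/\Delta\rceil,\ 2(s_++1)\lceil\log_2(3/\Delta)\rceil\big\}.$$

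So either best-of-$n$ is optimal up to a constant, or $O(\log(1/\Delta))$ attempts suffice.

## 5 Examples

**Black-box voting.** Let $\mathcal X$ be infinite, let $\mathcal Y=\mathcal O$, and allow all tasks. Independent uniform votes form cubes of every size, so $d=\infty$. This is the self-consistency setting of [4].

**An exact verifier.** Suppose the outcome includes a reward of the answer, uniquely maximized at $o$. No anchor is ambiguous, so $s=d=0$ and $n_{\rm rep}\le\lceil3/\Delta\rceil$. This is the best-of-$n$ setting of [4]. For finite $\mathcal O$ it has type IV.

**A verifier with $k$ mistakes.** Let $\mathcal O=\{a,b\}$ and let $\mathcal X$ be infinite. The answers are arbitrary, and each comes with a verdict that is wrong on at most $k\ge2$ actions. Say that an outcome *endorses* its answer if accepted, and the other answer if rejected.

In an ambiguous record, at most $k$ actions endorse each answer. Repeated actions contribute no conditional entropy, so $0.99d\le2k$. Conversely, fix $k$ actions endorsing each answer, use two as the anchor, and randomize the other answers. This gives $d\ge2k-2$, and hence $n_{\rm rep}=\widetilde\Theta(\min\{\Delta^{-2},\sqrt k/\Delta\})$.

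**Models of bounded size.** If only $K$ maps $h$ occur, every cube satisfies
$$0.99m\le\sum_iH(Y_i\mid Y_{-i})\le H(Y)\le\log_2K.$$
For an unknown Transformer described by $B$ bits, with seeds as actions, $\widetilde O(\sqrt B/\Delta)$ samples therefore suffice without a verifier.

**Types II and III.** Let $\mathcal X=\mathbb R$ and $\mathcal Y=\mathcal O=\{a,b\}$, with no verifier. If the actions answering $b$ form a half-line $(-\infty,\theta]$, then $s=1$, which is type III. If they form a union of two intervals, then $s=\infty$, since one interval can cover $z_b$ while the other isolates $x_i$. Any $m$ actions have only $O(m^4)$ outcome patterns, so the entropy bound above gives $d<\infty$. This is type II.

**Infinitely many answers.** Take actions $x_j,z_j$ for $j\ge1$, and let outcomes be answers. Task $j$ has correct answer $j$, with $h_j(z_i)=i$ for all $i$, $h_j(x_j)=j$, and $h_j(x_i)=0$ otherwise. Appendix A.5 shows that $n_{\rm cor}=\Theta(\Delta^{-1/2})$. Thus Corollary 4.3 needs a finite answer set, although Corollary 3.3 does not.

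## 6 Related Works

**Test-time scaling.** The closest work is Huang et al. [4]. Feng et al. [6] sharpen its self-consistency bound and study the allocation of samples across questions. Huang, Block et al. [7] analyze best-of-$n$ under an imperfect reward model. Wolf, Wies, and Shashua [8] prove exponential gains for in-context search when reflection locates the first error. Li et al. [9] correlate the sampling seeds, which Definition 2.2 permits as a case of self-correction. These works treat particular procedures or forms of feedback. To our knowledge, neither Theorem 3.2 nor the absence of intermediate exponents was previously known.

**Learning theory and communication complexity.** Our proofs build on several existing ideas.

- Cubes are entropic relatives of the pseudo-cubes of Daniely and Shalev-Shwartz [10].
- The upper bound uses leave-one-out prediction [11], the passage from weak learning to sample compression [12], and a learned control variate, as in prediction-powered inference [13].
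- The lower bound follows the anti-concentration approach to Gap-Hamming [14, 15, 16]. We prove the variance inequality we need directly from the Gaussian maximum-entropy bound [17].
- Section 4 adapts the star number [5] and the elimination argument of Kane, Lovett, Moran, and Zhang [18], who proved a logarithmic-versus-linear dichotomy for active learning. Theorem 4.4 is a direct adaptation of their method.

The main new step is to show that unpredictability on *ambiguous* records characterizes the cost of finding the correct answer, whatever else the outcomes reveal.

## 7 Discussions

Self-consistency and best-of-$n$ attain the two largest exponents possible for an optimal test-time procedure. Partial information moves the crossover between them, and the voting dimension locates it.

The results have limitations. We count attempts, and the procedures may require much other computation. The lower bounds use worst-case pools, so we claim no classification for one fixed pool. Outcomes must be determined by the task and the action, and attempts must stay within the pool. The constants are not optimized. Two questions remain open: whether the factor $\log^{3/2}(1/\Delta)$ can be removed, and which exponents below $1$ occur for infinite answer sets.

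## A Proofs

### A.1 Proof of Theorem 3.2: upper bound

The empirical answer distribution $\hat p$ of $n$ samples satisfies $\mathbb E\|\hat p-p\|_2^2\le1/n$. The plurality vote can fail only if $\|\hat p-p\|_2^2\ge\Delta^2/2$. By Markov's inequality, $\lceil6/\Delta^2\rceil$ samples suffice. For the other term of the minimum we may therefore assume $d\le\Delta^{-2}$.

In Steps 1 and 2, fix answers $a\ne b$ and an anchor $Z$. Call a list of action–outcome pairs *eligible* if its union with $Z$ is ambiguous.

**Step 1: a weak predictor.** Fix $u>v$ in $\{-1,0,1\}$. Write $\xi(y)=1$ if $g(y)=u$ and $\xi(y)=-1$ if $g(y)=v$. Let $m=d+1$. For $\mathbf x\in\mathcal X^m$, let $F$ be the set of $y\in\mathcal Y^m$ such that $(x_i,y_i)_{i\le m}$ is eligible and has all votes in $\{u,v\}$.

We claim that there are functions $\pi_i^{\mathbf x}:\mathcal Y^{m-1}\to[-1,1]$ with
$$\frac1m\sum_i\xi(y_i)\,\pi_i^{\mathbf x}(y_{-i})\ge0.01\qquad\text{for all }y\in F.\tag{1}$$
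Let $Y$ have any distribution on a finite subset of $F$. There is no $m$-cube, and every random sign satisfies $H(\xi)\ge1-|\mathbb E\xi|$. Hence
$$\frac1m\sum_i\mathbb E\big|\mathbb E[\xi(Y_i)\mid Y_{-i}]\big|\ge0.01.$$
The signs of these conditional expectations thus satisfy (1) on average over $Y$. By the minimax theorem, some choice of functions satisfies (1) on the whole finite subset. Each constraint is closed in a compact product of copies of $[-1,1]$, so one choice satisfies all of them.

For a list $L$ of $d$ pairs and an action $x$, define $\pi(L,x)$ as follows. Insert $x$ at position $i$ among the actions of $L$, apply the corresponding $\pi_i^{\mathbf x}$ to the outcomes of $L$, and average over $i\le m$.

Suppose the entries of $L$ and a further pair $(x,y)$ are i.i.d. from a distribution on an eligible list with votes in $\{u,v\}$. Each insertion gives an i.i.d. $m$-tuple, so (1) implies
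$$\mathbb E[\xi(y)\pi(L,x)]\ge0.01.\tag{2}$$

**Step 2: compression.** Let $\mathcal S$ be an eligible list of length $n$, and let $\mathcal S_{uv}$ consist of its entries with votes in $\{u,v\}$. By (2) and the minimax theorem, there is a distribution on lists $L\in\mathcal S_{uv}^d$ with $\mathbb E_L[\xi(y)\pi(L,x)]\ge0.01$ for every $(x,y)\in\mathcal S_{uv}$.

Draw $J=\lceil20000\ln(2n)\rceil$ independent lists from it. By Hoeffding's inequality, the sign of $\sum_j\pi(L_j,x)$ is wrong on a given entry with probability at most $e^{-J/20000}\le1/(2n)$. Some choice of lists is therefore correct on all of $\mathcal S_{uv}$. If $\mathcal S_{uv}$ is empty, take arbitrary lists from $\mathcal S$.

Do this for all three pairs $u>v$. Let $f(x)\in\{-1,0,1\}$ be the value that wins both of its comparisons, or $0$ if there is none. Then $f(x)=g(y)$ on all of $\mathcal S$. Moreover, $f$ is obtained by a fixed rule from a sequence of $k=3Jd$ entries of $\mathcal S$.

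**Step 3: the procedure.** Put $\ell=\ln(100/\Delta)$ and $n=\lceil C_1\sqrt{d+1}\,\ell^{3/2}/\Delta\rceil$, where $C_1$ is a large absolute constant.

1. Draw $\lceil3/\Delta\rceil$ samples. Their answers are the candidates. Choose from these samples an anchor for each pair of candidates.
2. Draw a list $\mathcal S$ of $n$ samples. Discard every candidate that is not possible for the record of all samples so far. For each surviving pair, $\mathcal S$ is eligible, and Step 2 gives a predictor $f$.
3. Draw $n$ fresh samples $(x'_j,y'_j)$. For each surviving pair $a,b$, estimate $p(a)-p(b)$ by
$$\hat G=\mathbb E_{x\sim\mu}f(x)+\frac1n\sum_j\big(g(y'_j)-f(x'_j)\big).$$
Declare $a$ the winner if $\hat G>0$, and $b$ otherwise. Output a survivor that wins all its comparisons, if there is one.

**Step 4: analysis.** Since $p(o)\ge\Delta$, the correct answer is a candidate with probability at least $1-e^{-3}$. It is never discarded. Condition on the first batch and fix a rival.

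Let $\varepsilon=(k\ln n+k+\ell)/n$, and call $f$ *bad* if $\mu\{x:f(x)\ne g(h(x))\}>\varepsilon$. This is impossible if $\varepsilon\ge1$. Otherwise, fix a sequence of $k$ indices. The probability that it defines a bad predictor which is correct on the remaining entries of $\mathcal S$ is at most $e^{-\varepsilon(n-k)}\le e^{-\varepsilon n+k}$. There are $n^k$ sequences, so the procedure produces a bad $f$ with probability at most $e^{-\ell}$.

Given $f$, the estimate $\hat G$ is unbiased. If $f$ is not bad, its summands lie in $[-2,2]$ and have second moment at most $4\varepsilon$. Bernstein's inequality gives
$$\mathbb P\big(|\hat G-(p(a)-p(b))|\ge\Delta\big)\le2\exp\left(-\frac{n\Delta^2}{8\varepsilon+8\Delta/3}\right).$$
Because $d\le\Delta^{-2}$, we have $n\varepsilon=O((d+1)(\ell+\ln C_1)^2)$. For large $C_1$, this gives $n\Delta^2\ge16\varepsilon\ell$ and $n\Delta\ge16\ell/3$. The displayed probability is then at most $2e^{-\ell}$.

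There are at most $3/\Delta$ rivals, so the total failure probability is at most $e^{-3}+9e^{-\ell}/\Delta<1/3$. ∎

### A.2 Proof of Theorem 3.2: lower bounds

Both bounds are trivial for $d=0$. Otherwise let $m=\min\{d,\lfloor(800\Delta)^{-2}\rfloor\}$. If $m<4000^2$, then $\min\{d,\Delta^{-2}\}$ is bounded by an absolute constant. Both bounds then follow from $s\ge1$ and Theorem 4.2(1), whose proof is independent of this one.

Assume $m\ge4000^2$ and fix an $m$-cube. Write $g(Y_i)=\alpha+\beta\xi_i$, where $\xi_i\in\{\pm1\}$, $|\alpha|\le1/2$, and $\beta\in\{1/2,1\}$.

**Step 1: localizing the total vote.** Let $A=\#\{i:\xi_i=1\}+N$, where $N$ is independent and uniform on $\{0,\dots,99\}$. Given $Y_{-i}$, observing $A$ is equivalent to observing $\mathbf 1[\xi_i=1]+N$. Each value in $\{1,\dots,99\}$ has probability $1/100$ under either sign, while the values $0$ and $100$ reveal the sign. Thus
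$$H(\xi_i\mid Y_{-i},A)=0.99\,H(\xi_i\mid Y_{-i}).$$
Replace the law of $Y$ by its conditional law given a suitable value of $A$. For some constant $\tau\in[-m,m]$, we then have
$$\sum_iH(\xi_i\mid Y_{-i})\ge0.98m,\qquad\Big|\sum_i\xi_i-\tau\Big|\le99\ \text{ always}.\tag{3}$$

**Step 2: threshold tests.** Let $r$ be uniform on $\{\pm1\}^m$ and independent of $Y$, and put $S=\langle r,\xi\rangle$. We will estimate $S$ from $r$ by reading few coordinates of $Y$.

Set $\eta=1$ for self-correction and $\eta=800\Delta\sqrt m\le1$ for repeated sampling. For $|\theta|\le5\sqrt m$, take the pool of Claim A.1 with
$$w_i=\frac{\eta(1+r_i)}{10m},\qquad t=\frac\eta{10m}\Big(\alpha\sum_i(1+r_i)+\beta(\tau+\theta)\Big).$$
Here $\sum_iw_i\le\eta/5$ and $|t|\le4/5$, as required. Every task agreeing with $Z$ and $Y$ satisfies
$$p(a)-p(b)=\frac{\eta\beta}{10m}\Big(S-\theta+\sum_i\xi_i-\tau\Big).$$

Suppose $|S-\theta|\ge\sqrt m/20$. Since $99\le\sqrt m/40$, this difference has the sign of $S-\theta$ and magnitude at least $\eta/(800\sqrt m)\ge\Delta$. By ambiguity, some task agreeing with $Z$ and $Y$ has the leading answer as its correct answer. That task is admissible by Claim A.1.

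An $n$-attempt procedure for this pool can be simulated using $Z$ and reads of $Y$. It therefore finds the sign of $S-\theta$ with probability at least $2/3$.

**Step 3: an estimator.** For each of the 101 thresholds $\theta_j=j\sqrt m/10$ with $|j|\le50$, let $\sigma_j\in\{\pm1\}$ be the majority of 301 independent tests. Put
$$\hat S=\frac{\sqrt m}{20}\sum_j\sigma_j.$$
For each fixed $(r,Y)$, all $\sigma_j$ with $|S-\theta_j|\ge\sqrt m/20$ are correct, except with probability at most $101e^{-301/18}<10^{-5}$. When they are correct, $\hat S=\theta_k\pm\sqrt m/20$ for a threshold $\theta_k$ nearest to $S$.

In that case the error is at most $\sqrt m/10$ if $|S|\le5\sqrt m$. Otherwise it is at most $|S|-4.95\sqrt m\le S^2/(19.8\sqrt m)$. We also have $|\hat S|\le5.05\sqrt m$ always, $\mathbb ES^2=m$, and $\mathbb ES^4\le3m^2$. Therefore
$$\mathbb E(\hat S-S)^2\le\Big(\frac1{100}+\frac3{19.8^2}+10^{-5}\cdot6.05^2\Big)m<0.02m.\tag{4}$$

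**Step 4: the estimator reads many coordinates.** Let $T\subseteq\{1,\dots,m\}$ be the set of coordinates read. Suppose for contradiction that $\mathbb E|T|\le m/1000$. Let $\omega$ be the estimator's internal randomness, which is independent of $(r,Y)$, and put $\Pi=(\omega,T,Y_T)$.

Fix $\omega$, a set $T_0$, and values $y$. Among inputs with $Y_{T_0}=y$, whether the estimator reads exactly $T_0$ depends only on $r$. So the event $\{T=T_0,\ Y_T=y\}$ is a product of a condition on $r$ and a condition on $Y$. Hence $r$ and $Y$ are independent given $\Pi$. Also, $\hat S$ is a function of $(\Pi,r)$.

Both vectors keep most of their entropy. By subadditivity and concavity, $H(T)\le mH_2(0.001)<0.012m$, where $H_2$ is the binary entropy function. Thus
$$H(r\mid\Pi)\ge H(r\mid\omega,Y,T)\ge m-H(T)\ge0.988m.$$

For $\xi$, fix $(r,\omega)$, so that the estimator is a deterministic decision tree. Each leaf is an event $\Lambda=\{Y_{T_0}=y\}$. Let $e_i(Y)\le1$ be the conditional entropy of $\xi_i$ at the realized value of $Y_{-i}$. For $i\notin T_0$, the event $\Lambda$ is determined by $Y_{-i}$. The chain rule therefore gives
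$$H(\xi\mid\Lambda)\ge\sum_{i\notin T_0}H(\xi_i\mid Y_{-i},\Lambda)=\mathbb E\Big[\sum_{i\notin T_0}e_i(Y)\,\Big|\,\Lambda\Big].$$
Averaging and using (3),
$$H(\xi\mid\Pi)\ge H(\xi\mid\Pi,r)\ge0.98m-\mathbb E|T|\ge0.979m.$$

Let $\Sigma_\Pi$ and $\Sigma'_\Pi$ be the covariance matrices of $\xi$ and $r$ given $\Pi$. Given $(\Pi,r)$, the variance of $S$ is $r^\top\Sigma_\Pi r$. By Claim A.2 and Jensen's inequality,
$$\mathbb E(\hat S-S)^2\ge\mathbb E\,[r^\top\Sigma_\Pi r]\ge\mathbb E\operatorname{tr}(\Sigma_\Pi\Sigma'_\Pi)\ge\Big(\frac{4^{3.96}}{(2\pi e)^2}-\frac79\Big)m>0.05m.$$
This contradicts (4). Hence $\mathbb E|T|>m/1000$.

**Step 5: counting attempts.** The estimator makes fewer than $31000$ runs. For self-correction, $|T|\le31000n$, so $n=\Omega(m)$. For repeated sampling, each draw requires a read with probability at most $\eta/5$, so $n=\Omega(m/\eta)=\Omega(\sqrt m/\Delta)$. Since $m=\Omega(\min\{d,\Delta^{-2}\})$, both bounds follow. ∎

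### A.3 Proof of Theorem 4.2

**Lower bound.** Assume $s\ge1$ and take a star of size $k=\min\{s,\lfloor1/(10\Delta)\rfloor\}$. Apply Claim A.1 with $w_i=2\Delta$ and $t=2\Delta\sum_ig(h_0(x_i))-\Delta$. The difference $p(a)-p(b)$ equals $\Delta$ under $h_0$ and is at most $-\Delta$ under each $h_i$. All the tasks of the star are therefore admissible.

With the same randomness, runs on $h_0$ and $h_i$ coincide until $x_i$ is tried. Their probabilities of returning $a$ differ by at least $1/3$. So under $h_0$, each $x_i$ is tried with probability at least $1/3$. Summing over $i$ gives $n\ge k/3$. For repeated sampling we also get $2\Delta n\ge1/3$.

**Upper bound.** Assume $s<\infty$. Every admissible task has $p(o)\ge\rho$. Draw $\lceil3/\rho\rceil$ samples and take their answers as candidates. These include $o$ with probability at least $1-e^{-3}$.

We remove candidates through at most $3/\rho$ pairwise contests. For candidates $a,b$, choose an anchor $Z$ from the samples. For a record $D\supseteq Z$, let $U(D)$ be the set of $x\in\operatorname{supp}\mu$ for which some tasks $(h',a)$ and $(h'',b)$ agree with $D$ and satisfy $g(h'(x))>g(h''(x))$. This set shrinks as $D$ grows.

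If admissible tasks $(h',a)$ and $(h'',b)$ both agree with $D$, then
$$2\Delta\le\mathbb E_\mu[g(h'(x))-g(h''(x))]\le2\mu(U(D)).$$
So once $\mu(U(D))<\Delta$, one of the two candidates has no admissible task agreeing with $D$. That candidate is not $o$, and we remove it.

We check the hypothesis of Claim A.3 with $k=2s+1$. Let $h$ be the true map and let $I=\{i:x_i\in U(D^{-i})\}$. If $I$ is nonempty, fix $i_0\in I$ and tasks $(h_a,a),(h_b,b)$ agreeing with $D^{-i_0}$. Each other $i\in I$ has witnesses $(h'_i,a),(h''_i,b)$ agreeing with $D^{-i}$, and they satisfy
$$g(h''_i(x_i))<g(h(x_i))\quad\text{or}\quad g(h'_i(x_i))>g(h(x_i)).$$
The indices of the first kind form a star centered at $(h_a,a)$. Those of the second kind form a star centered at $(h_b,b)$, with $a$ and $b$ exchanged. Hence $|I|\le2s+1$.

Run $\lceil\log_2(30/(\Delta\rho))\rceil$ rounds of Claim A.3 in each contest. By Markov's inequality, a contest fails to reach $\mu(U)<\Delta$ with probability at most $\rho/30$. The total failure probability is at most $e^{-3}+1/10$. Since $\rho\ge\Delta$, the number of attempts is $O((s+1)\rho^{-1}\log(1/\Delta))$.

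If $s=0$, then $U(Z)$ is empty, because any element would give a 1-star. No attempts beyond the initial samples are needed. ∎

### A.4 Proof of Theorem 4.4

**Lower bound.** Take $k=\min\{s_+,\lfloor1/\Delta\rfloor\}$ actions and tasks as in the definition of $s_+$, with the uniform pool. Fix the procedure's randomness. Until it succeeds, it receives $y_j$ whenever it tries $x_j$, so it follows a fixed sequence of at most $n$ actions. It succeeds on at most $n$ of the $k$ tasks. Hence $n\ge2k/3$.

**Upper bound.** Independent sampling gives the bound $\lceil2/\Delta\rceil$. For the other bound, let $U(D)$ be empty if $D$ contains an accepted outcome. Otherwise let it be the set of actions in the pool that are accepted in some task agreeing with $D$.

Consider the indices with $x_i\in U(D^{-i})$. If some $h(x_j)$ is accepted, only $i=j$ can qualify. If none is, the qualifying indices form a family as in the definition of $s_+$. So Claim A.3 applies with $k=s_++1$. Until an accepted outcome is found, $\mu(U)\ge\Delta$. By Markov's inequality, $\lceil\log_2(3/\Delta)\rceil$ rounds suffice. ∎

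### A.5 Proof for the example with infinitely many answers

**Upper bound.** Suppose $k$ tasks are admissible. For two of them, $\mu(z_j)+\mu(x_j)\ge\mu(z_i)+\Delta$, and the same holds with $i,j$ exchanged. Adding gives $\mu(x_i)+\mu(x_j)\ge2\Delta$. So all but at most one admissible $j$ have $\mu(x_j)\ge\Delta$.

In each admissible task $j$, the answer $0$ then has mass at least $(k-2)\Delta$, which forces $\mu(z_j)+\mu(x_j)\ge(k-1)\Delta$. Summing gives $k(k-1)\Delta\le1$. Trying $x_j$ for every admissible $j$ with $\mu(x_j)>0$ identifies the task in $O(\Delta^{-1/2})$ attempts.

**Lower bound.** Take the largest $k$ with $k(k+1)\Delta\le1$. For $j\le k$, set $\mu(x_j)=1/(k(k+1))$ and $\mu(z_j)=1/(k+1)$. Tasks $1,\dots,k$ are admissible. With fixed randomness, $n$ attempts succeed on at most $n+1$ of them, so $n\ge2k/3-1$. ∎

### A.6 Technical Claims

**Claim A.1** (Balanced Pools). *Fix an anchor $Z$, actions $x_i$, weights $w_i\ge0$ with $\sum_iw_i\le1/5$, and $|t|\le4/5$. Put mass $w_i$ on $x_i$, and split the remainder between the anchor actions so that $z_b$ receives $t$ more than $z_a$. Masses add when actions coincide. Every task agreeing with $Z$ satisfies*
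$$p(a)-p(b)=\sum_iw_i\,g(h(x_i))-t.$$
*If this has magnitude at least $\Delta$, the leader among $a,b$ has gap at least $\Delta$ over every other answer.*

*Proof.* The remainder is at least $4/5\ge|t|$, so the split exists, and the identity follows. The leader has mass at least $2/5$, while all answers other than $a,b$ have total mass at most $1/5$. ∎

**Claim A.2** (Overlap of Covariances). *If random vectors $\xi,r\in\{\pm1\}^m$ have covariance matrices $\Sigma,\Sigma'$, then*
$$\frac{\operatorname{tr}(\Sigma\Sigma')}m\ge\frac{4^{\,2+(H(\xi)+H(r))/m}}{(2\pi e)^2}-\frac79.$$

*Proof.* Add independent uniform noise from $(-1,1)^m$ to $\xi$. The translates of this box are disjoint, so the sum has differential entropy $H(\xi)+m$. Its covariance is $M=\Sigma+I/3$. A vector with covariance $M$ has differential entropy at most $\frac12\log_2((2\pi e)^m\det M)$ [17]. Hence
$$\det(M)^{1/m}\ge\frac{4^{1+H(\xi)/m}}{2\pi e},$$
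and likewise for $M'=\Sigma'+I/3$. The eigenvalues of $MM'$ are positive, so the arithmetic–geometric mean inequality gives $\operatorname{tr}(MM')/m\ge\det(MM')^{1/m}$. Finally, $\operatorname{tr}\Sigma,\operatorname{tr}\Sigma'\le m$ implies $\operatorname{tr}(MM')\le\operatorname{tr}(\Sigma\Sigma')+7m/9$. ∎

**Claim A.3** (Elimination, adapted from [18]). *Fix the true map $h$, and consider the records that agree with it and contain a given initial record. Suppose $U(D)\subseteq\operatorname{supp}\mu$ shrinks as $D$ grows. Suppose also that, for every such $D$ and every sequence $x_1,\dots,x_N$, at most $k\ge1$ indices satisfy $x_i\in U(D^{-i})$, where*
$$D^{-i}=D\cup\{(x_j,h(x_j)):j\ne i\}.$$
*In each round, try $2k$ independent actions from $\mu(\cdot\mid U(D))$ and add the results to $D$, doing nothing if $U(D)$ is empty. After $j$ rounds, $\mathbb E\,\mu(U(D))\le2^{-j}$.*

*Proof.* Let one round take $D$ to $D'$, and imagine one more draw from the same distribution. By symmetry among the $2k+1$ draws, it lies in $U(D')$ with probability at most $k/(2k+1)<1/2$. This probability equals $\mathbb E\,\mu(U(D'))/\mu(U(D))$. Iterating proves the claim. ∎
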